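# Costlier Repairs Can Mean More Repairs: Sharp Sensitivity Bounds for a Markovian Deteriorating System with Limited Imperfect Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Kurt and Kharoufeh (2010), a deteriorating system may be repaired imperfectly at most $N$ times, at cost $M$ each, before it is replaced at cost $R$. Costs are discounted by a factor $\beta$ per period. Their sensitivity analysis leaves open how $M$ affects the optimal number of repairs per life. Under their three monotonicity assumptions, and for $0<M\le R$, we determine exactly which changes of $(M,R)$ can raise this number.

For $\beta>(\sqrt5-1)/2$ and $N\ge3$, we prove the following about an increase in $M$ alone. It never brings back a first or second repair, yet every pattern of counts in $\{2,\dots,N\}$, at any finite set of repair costs, is optimal for some system and some $R$. When mean lives are finite, it can multiply the long-run repair rate by almost $N/2$, and by no more. The count cannot rise if Kurt and Kharoufeh's failure-penalty condition holds after being weakened by a factor of four, and four is best possible. With $S$ operational states, a given repair can be brought back at most $S-1$ times, and this bound is attained for $\beta$ near one.

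**Keywords:** Reliability, limited repairs, sensitivity analysis, Markov decision processes.

## 1 Introduction

This paper concerns the effect of the price of a repair on the number of repairs that a deteriorating system should receive. We work in the model of Kurt and Kharoufeh [5]. After each inspection, the system is left alone, repaired at cost $M$, or replaced at cost $R$. A repair restores the best operating condition but speeds up later deterioration, and at most $N$ repairs are allowed between replacements. An optimal policy performs a fixed number $n^*$ of repairs and then replaces the system.

The dependence of $n^*$ on $M$ matters in the applications that motivate [5]. A shop that raises its price for reworking turbine blades might expect blades to be scrapped after fewer reworks. A warranty provider might expect a higher fee per repair to reduce the claims per unit. There is, however, an opposing effect. Part of the value of a new system lies in the good operating spells that follow its early repairs. Costlier repairs lengthen every spell and so postpone this benefit, which can make replacement less attractive.

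Control-limit rules under Markovian deterioration go back to Derman [2] and Kolesar [4]. Limits on the number of interventions are studied by Lugtigheid et al. [8] and Icten et al. [3]. Monotonicity of the optimal number of repairs in the cost parameters is known for geometric-process models, in which the times of repairs are not chosen; see Lam [6]. Light [7] gives general comparative statics for Markov decision processes (MDPs) under increasing-differences conditions. For unstructured MDPs, Whittle [11] showed that the set of states in which an action is optimal need not be monotone in its price. The closest work is [5, Section 4]. It proves that lowering $M$ or $R$ shrinks the wait region, and that lowering $R$ enlarges the replace region. It does not treat the effect of $M$ on the choice between repair and replacement, and we know of no later work that does so for this model.

We determine how far that analysis extends under the same assumptions. The answer involves the integer

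$$m=\min\{j\ge1:\ \beta+\beta^2+\dots+\beta^j>1\}.\tag{1}$$

It is infinite for $\beta\le1/2$, and it takes its least value, $2$, exactly when $\beta>(\sqrt5-1)/2$. Theorem 1 gives a sharp lower bound on the break-even replacement cost of each repair after an increase in $M$. It leads to necessary and sufficient conditions for one-way and two-way cost changes, and it shows that a higher $M$ never brings back any of the first $m$ repairs. Theorem 2 shows that, if $N>m$, the counts from $m$ to $N$ can follow any pattern. Theorem 3 bounds the number of reversals in terms of the number of deterioration levels. None of these results contradicts a statement of [5].

Our extremal systems have rare, expensive failures, but the phenomenon already occurs with moderate data. Treating the stopping cost as a free parameter is Whittle's retirement device [10], and a related idea appears in [5, Lemmas 2 and 4]. The form of Theorem 2 was suggested by the theorem that aggregate excess demand is essentially arbitrary [1].

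Section 2 recalls the model. Section 3 reduces it to a family of convex functions and shows how to build systems from such families. Section 4 contains the main results, and Section 5 gives an example that can be checked by hand.

## 2 Model Description and Formulation

The deterioration level lies in $\Psi=\{0,\dots,S\}$. Level $S$ is failure, and $\Phi=\Psi\setminus\{S\}$ is the set of operational states. The number of completed repairs lies in $\Theta=\{0,\dots,N\}$, where $N\ge1$. Operating in state $(s,n)\in\Phi\times\Theta$ leads to $(s',n)$ with probability $P(s'|s,n)$ and has expected cost

$$\ell(s,n)=c(s)+\beta[\rho P(S|s,n)+I].$$

Here $c$ is the operating cost, $\rho\ge0$ the failure penalty, $I$ the inspection cost, and $0<\beta<1$. A repair leads instantly to $(0,n+1)$ and a replacement to $(0,0)$. We assume $0<M\le R$ throughout. The minimum expected discounted cost $\vartheta$ satisfies

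$$\vartheta(s,n)=\min\Big\{\ell(s,n)+\beta\sum_{s'\in\Psi}P(s'|s,n)\vartheta(s',n),\ Z(n)\Big\}\quad\text{for }s\in\Phi,\tag{2}$$

and $\vartheta(S,n)=Z(n)$, where

$$Z(N)=\zeta:=\vartheta(0,0)+R,\qquad Z(n)=\min\{\vartheta(0,n+1)+M,\ \zeta\}\quad\text{for }n<N.\tag{3}$$

We call the spell of operation with repair count $n$ *stage $n$*, and the time between replacements a *life*. Ties are broken against waiting and in favor of replacement. Define

$$n^*(M,R)=\#\{K\in\{1,\dots,N\}:\ \vartheta(0,K)+M<\zeta\}.$$

Under the assumptions of the next section, this is the number of repairs in each life. The repair-or-replace decisions in our examples are strict, so the examples do not depend on how ties are broken.

## 3 Structural Properties

We use the three assumptions of [5].

**Assumption 1:** *$c(s)$ is nondecreasing in $s$.*

**Assumption 2:** *For each $n$, the distribution $P(\cdot|s,n)$ is stochastically nondecreasing in $s\in\Phi$.*

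**Assumption 3:** *For each $s\in\Phi$, the distribution $P(\cdot|s,n)$ is stochastically nondecreasing in $n$.*

From now on, a *system* is a choice of all data other than $M$ and $R$ that satisfies Assumptions 1–3. A system has *margin* $d\ge0$ if

$$\beta\rho\,[P(S|s,n+1)-P(S|s,n)]\ge(1-\beta)d\qquad\text{for all }s\in\Phi,\ n<N.\tag{4}$$

Every system has margin $0$. Condition (8) of [5], used there to obtain a monotone switching curve, is (4) with $d=R-M$.

We first study one stage with an arbitrary stopping cost $z\in\mathbb R$. Let $u_n(\cdot,z)$ be the unique solution of the contraction equation

$$u_n(s,z)=(1-\beta)z-\ell(s,n)+\beta\sum_{s'\in\Phi}P(s'|s,n)\,u_n(s',z)^+,\qquad s\in\Phi.\tag{5}$$

Comparison with (2) gives $\vartheta(s,n)=Z(n)-u_n(s,Z(n))^+$. Put

$$h_n(z)=u_n(0,z),\qquad F_n(z)=z-h_n(z),\qquad W_n(z)=\{s\in\Phi:u_n(s,z)>0\}.$$

Thus $h_n$ is the gain from operating stage $n$, and $W_n$ is its wait region. For the stage-$n$ chain $X_t$ started at $0$ and for $W\subseteq\Phi$, let $\tau_n(W)=\inf\{t\ge1:X_t\notin W\}$.

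**Lemma 1:** *Every system has the following properties.*

*(i) $h_n$ is convex and piecewise linear with slopes in $[1-\beta,1]$, and $1-\mathbb E\beta^{\tau_n(W_n(z))}$ is a subgradient at $z$. Hence $F_n$ is concave with slopes in $[0,\beta]$.*

*(ii) $W_n(z)$ is an initial segment of $\Phi$ that grows with $z$ and shrinks with $n$. If $n'\ge n$ and $W'\subseteq W$ are initial segments, then $\tau_{n'}(W')$ is stochastically no larger than $\tau_n(W)$.*

*(iii) If the system has margin $d$ and $g_n(y)=h_n(y+nd)$, then $g_n-g_{n+1}$ is nonnegative and nondecreasing.*

**Proof:** Equation (5) describes a discounted stopping problem with a compulsory first period. By the optimality of stationary policies [9, Chapter 6],

$$h_n(z)=\max_{W\subseteq\Phi}\ \mathbb E\sum_{t<\tau_n(W)}\beta^t[(1-\beta)z-\ell(X_t,n)],\tag{6}$$

and $W_n(z)$ attains the maximum. The term indexed by $W$ is affine in $z$ with slope $1-\mathbb E\beta^{\tau_n(W)}$. This proves (i).

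The function $u_n(s,y+nd)$ solves (5) with $y$ in place of $z$ and with cost $\ell(s,n)-n(1-\beta)d$. This cost is nondecreasing in $s$ and $n$. Iterate the equation from zero, extending positive parts by $0$ at $S$. By Assumptions 2 and 3, every iterate is nonincreasing in $s$ and $n$ and nondecreasing in $y$, and so is the limit. Hence $g_n\ge g_{n+1}$ and

$$W_{n+1}(y+(n+1)d)\subseteq W_n(y+nd).$$

The case $d=0$ gives the first assertion of (ii).

Now generate the chains of stages $n$ and $n'$ by inverse transformation from the same uniform variables. The second chain stays at or above the first until it fails, which completes (ii). By (i), (ii) and the displayed inclusion, $g_n'\ge g_{n+1}'$ wherever both derivatives exist. This proves (iii). $\square$

We next join the stages. For $y\in\mathbb R$, define

$$Z_N(y)=y,\qquad Z_{j-1}(y)=\min\{y,\ M+F_j(Z_j(y))\},\qquad G(y)=y-F_0(Z_0(y)).\tag{7}$$

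Each $Z_j$ has slopes in $[0,1]$, so $G$ has slopes in $[1-\beta,1]$. For $K\in\Theta$ and $M>0$, also define

$$x_K=h_K^{-1}(M),\qquad x_j=M+F_j(x_{j+1})\quad(0\le j<K),\qquad E_K(M)=x_K-x_0.\tag{8}$$

The function $E_K$ is continuous. The next result identifies it as the premium $R-M$ at which the $K$th repair breaks even.

**Proposition 1:** *Every system has the following properties.*

*(i) $\zeta$ is the unique root of $G(\zeta)=R$, and $Z(n)=Z_n(\zeta)$. Moreover, $Z(n)$ is nondecreasing in $n$ and in $M$.*

*(ii) For $1\le K\le N$,*

$$n^*(M,R)\ge K\iff h_K(\zeta)>M\iff R-M>E_K(M).$$

*(iii) $0=E_0(M)\le E_1(M)\le\dots\le E_N(M)$, with strict inequalities if the system has a positive margin.*

**Proof:** (i) We have $\vartheta(0,j)=\min\{F_j(Z(j)),Z(j)\}$ and $F_j\ge F_{j-1}$. So $Z(j)\ge Z(j-1)$ implies $\vartheta(0,j)\ge\vartheta(0,j-1)$, which for $j\ge2$ implies $Z(j-1)\ge Z(j-2)$. Since $Z(N)\ge Z(N-1)$, both sequences are nondecreasing.

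In particular $M+Z(j)>Z(j-1)$, so the last term can be dropped from

$$Z(j-1)=\min\{\zeta,\ M+F_j(Z(j)),\ M+Z(j)\}.$$

Hence $Z(n)=Z_n(\zeta)$. Also $Z(0)\ge\vartheta(0,0)+M$, so $\vartheta(0,0)=F_0(Z(0))$, that is, $G(\zeta)=R$. Raising $M$ weakly raises every $Z_j(y)$ and lowers $G(y)$. It therefore weakly raises $\zeta$ and every $Z(n)$.

(ii) If $h_j(y)>M$, then $M+F_j(Z_j(y))\le M+F_j(y)<y$. If $h_j(y)\le M$, then $h_i(y)\le M$ for all $i\ge j$, and backward induction gives $Z_{j-1}(y)=y$. Thus $Z_{j-1}(y)<y$ if and only if $h_j(y)>M$. Taking $y=\zeta$ proves the first equivalence.

Now take $y=x_K$, so that $Z_{K-1}(y)=x_K$. For $j<K$ we have $M+F_j(Z_j(y))\le M+F_K(y)=y$. Hence $Z_{j-1}(y)=x_j$ for $1\le j\le K$, and

$$G(h_K^{-1}(M))=M+E_K(M).\tag{9}$$

The second equivalence follows because $G$ and $h_K$ are strictly increasing.

(iii) Equation (9) also holds for $K=0$, since $Z_0(y)=y$ at $y=h_0^{-1}(M)$. By Lemma 1, $h_K^{-1}(M)$ is nondecreasing in $K$, and strictly increasing if the margin is positive. $\square$

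For $n\le n^*$, the proof gives $\vartheta(0,n)+M\le Z(n)$, so stage $n$ begins with a period of operation. The mean life is therefore

$$T(M,R)=\sum_{n=0}^{n^*}\mathbb E\,\tau_n(W_n(Z(n))).$$

When $T$ is finite, the long-run number of repairs per period is $\Lambda(M,R)=n^*/T$.

Our constructions rest on an approximate converse of Lemma 1.

**Lemma 2:** *Let $d\ge0$ and $1-\beta=t_0<\dots<t_{S-1}=1$. Let $H_0,\dots,H_N$ be convex piecewise linear functions on $\mathbb R$ with slopes among the $t_i$. Suppose that each has first slope $1-\beta$ and last slope $1$, and is nonnegative at its first kink. Suppose also that $H_n(y)-H_{n+1}(y+d)$ is nonnegative and nondecreasing in $y$ for $n<N$.*

*Then there are a constant $L$ and, for every small $\eta>0$, a system with $S$ operational states and margin $d$, such that the following hold.*

*(i) $h_n(z+L)\to H_n(z)$ as $\eta\to0$, for all $n$ and $z$.*

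*(ii) If $z$ exceeds the last kink of $H_n$, then $W_n(z+L)=\Phi$, and $\mathbb E\tau_n(\Phi)$ is finite and tends to infinity as $\eta\to0$. Otherwise, $\mathbb E\tau_n(W_n(z+L))$ is bounded independently of $z$ and $\eta$.*

**Proof:** Let $b_{n,0}$ be the zero of $H_n$. For $i\ge1$, let $b_{n,i}$ be the first point at which the right derivative of $H_n$ is at least $t_i$. The hypotheses give $b_{n,0}\le\dots\le b_{n,S-1}$ and $b_{n+1,i}\ge b_{n,i}+d$, as well as

$$H_n(z)=t_0(z-b_{n,0})+\sum_{i\ge1}(t_i-t_{i-1})(z-b_{n,i})^+.\tag{10}$$

Define $0=q_0<\dots<q_{S-1}=1$ by $t_i=(1-\beta)/(1-\beta q_i)$. Let $Q$ be the transition matrix on $\Phi$ of the chain $X_{t+1}=\max\{X_t,\xi_{t+1}\}$, where the $\xi_t$ are independent and $\Pr(\xi_t\le i)=q_i$. This matrix is stochastically monotone. From $X_0=0$,

$$(1-\beta)\sum_{t\ge0}\beta^t\Pr(X_t\le i)=\frac{1-\beta}{1-\beta q_i}=t_i.\tag{11}$$

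Choose $L>-b_{0,0}$ and put $\ell(s,n)=(1-\beta)(b_{n,s}+L)>0$. Set $c=I=0$, $\rho=1/(\beta\eta)$, and

$$P(S|s,n)=\eta\,\ell(s,n),\qquad P(s'|s,n)=[1-\eta\,\ell(s,n)]\,Q(s'|s)\quad(s'\in\Phi).$$

The expected one-period cost is then indeed $\ell$. The cumulative distribution functions of the rows are nonincreasing in $s$ and $n$, so Assumptions 1–3 hold. Condition (4) follows from $b_{n+1,s}\ge b_{n,s}+d$.

At stopping cost $z+L$, the reward per period is $(1-\beta)(z-b_{n,X_t})$, which never increases along a path. Hence $W_n(z+L)=\{s:b_{n,s}<z\}$. As $\eta\to0$, the value (6) converges to its counterpart for $Q$. Under $Q$, state $0$ is left after one period, so (11) shows that this counterpart is (10). This proves (i).

The last kink of $H_n$ is $b_{n,S-1}$. If $z$ exceeds it, the stage ends only at failure, whose probability in each period is positive and $O(\eta)$. Otherwise, each period ends the stage with probability at least $1-q_{S-2}$. This proves (ii). $\square$

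Formulas (7) and (8), and the equation $G(\zeta)=R$, make sense with $H_n$ in place of $h_n$. A common translation by $L$ shifts $\zeta$, $Z_n(\zeta)$ and $x_j$ by $L$ and leaves $E_K$ unchanged. Since $h_n$ and $G$ have slopes in $[1-\beta,1]$, the convergence in Lemma 2(i) passes through the inverses and compositions involved. It therefore suffices to verify any finite set of strict inequalities for the functions $H_n$. They then hold, after the translation, for an actual system.

## 4 Sensitivity Analysis

A change in $I$ translates all the $h_n$ by the same amount and does not affect $n^*$. We therefore consider $M$ and $R$. Write $A_K=1+\beta+\dots+\beta^{K-1}$, with $A_0=0$. Our first theorem states how fast and how far the break-even premium can fall when repairs become costlier.

**Theorem 1:** *For every system with margin $d$, every $1\le K\le N$ and all $0<M\le M'$,*

$$E_K(M')\ \ge\ E_K(M)-(A_K-1)\min\Big\{M'-M,\ \frac{[E_K(M)-(K+1)d]^+}{A_K}\Big\}.\tag{12}$$

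*Conversely, fix $\beta$, $1\le K\le N$, $d\ge0$, $M>0$ and $E\ge(K+1)d$. There is a sequence of systems with two operational states and margin $d$ along which $E_K(M)\to E$ and, for every $M'\ge M$, the two sides of (12) have the same limit.*

**Proof:** Primes denote quantities at $M'$. Put $\Delta=M'-M$ and $\Delta_j=x_j'-x_j\ge0$. We prove one bound for each term of the minimum.

First, $x_{K-1}=x_K-(h_{K-1}-h_K)(x_K)$, so Lemma 1(iii) with margin $0$ gives $\Delta_{K-1}\le\Delta_K$. Lemma 1(i) gives $\Delta_K\ge\Delta$ and $\Delta_j\le\Delta+\beta\Delta_{j+1}$. Hence $\Delta_0\le A_{K-1}\Delta+\beta^{K-1}\Delta_K$, and

$$E_K(M')-E_K(M)=\Delta_K-\Delta_0\ge(1-\beta^{K-1})\Delta_K-A_{K-1}\Delta\ge-(A_K-1)\Delta.\tag{13}$$

Second, let $y=x_K-Kd$, so that $g_K(y)=M$. For $0\le j\le K$, put

$$w_j=y+(j-1)d-x_j,\qquad D_j=g_j(y)-g_K(y)-d.$$

Then $w_0=E_K(M)-(K+1)d$ and $w_K=D_K=-d$. Since $x_{j+1}=y+jd-w_{j+1}$, recursion (8) becomes

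$$w_j=D_j+F_j(y+jd)-F_j(x_{j+1})=D_j+\gamma_jw_{j+1}.\tag{14}$$

Here $\gamma_j\in[0,\beta]$ is the slope of the chord of $F_j$ between $x_{j+1}$ and $y+jd$, or the right derivative if these points coincide. With $\Gamma_0=1$ and $\Gamma_j=\gamma_0\cdots\gamma_{j-1}$, we obtain

$$w_0=\sum_{j=0}^K\Gamma_jD_j.$$

By Lemma 1(iii), $D_j$ is nonincreasing in $j$, and $D_j'\ge D_j$. Both ends of each chord move right as $M$ increases, so concavity gives $\gamma_j'\le\gamma_j$. Thus $\Gamma_j'=\lambda_j\Gamma_j$ for some $1=\lambda_0\ge\dots\ge\lambda_K\ge0$.

Let $a=\sum_{j<K}\Gamma_j$, so that $1\le a'\le a\le A_K$. Define $\tilde D_j=D_j-w_0/a$ for $j<K$, and $\tilde D_K=-d$. Then $\sum_j\Gamma_j\tilde D_j=0$. If $i$ is the first index with $\tilde D_i\le0$, all later terms are also nonpositive. The usual single-crossing argument gives

$$\sum_j\Gamma_j'\tilde D_j=\sum_j(\lambda_j-\lambda_i)\Gamma_j\tilde D_j\ge0.$$

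Consequently,

$$w_0'\ \ge\ \sum_j\Gamma_j'D_j\ \ge\ \frac{a'}{a}\,w_0\ \ge\ w_0-\Big(1-\frac1{A_K}\Big)w_0^+.$$

Together with (13), this proves (12).

For the converse, put $D=[E-(K+1)d]/A_K$ and

$$H_j(z)=M+(1-\beta)(z-jd)+\beta(z-jd)^++(d+D)\mathbf 1\{j<K\}.$$

These functions satisfy the hypotheses of Lemma 2 with $S=2$. At repair cost $M+\Delta$ we have $y=\Delta$, and (14) reads

$$w_j=D+\beta(w_{j+1}-\Delta)^+,\qquad w_K=-d.$$

So $w_0=D$ if $\Delta\ge D$, and $w_0=\Delta+A_K(D-\Delta)$ otherwise. In both cases the premium equals $E-(A_K-1)\min\{\Delta,D\}$, as required. $\square$

We can now identify all two-way cost changes that can add a repair. The case $M_1=M_2$ says that $n^*$ is nondecreasing in $R$, in agreement with [5, Proposition 6].

**Corollary 1:** *Fix $\beta$, $1\le K\le N$ and cost pairs $(M_1,R_1)$ and $(M_2,R_2)$. Some system satisfies $n^*(M_1,R_1)<K\le n^*(M_2,R_2)$ if and only if*

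$$R_2-M_2>\begin{cases}\max\Big\{R_1-M_1-(A_K-1)(M_2-M_1),\ \dfrac{R_1-M_1}{A_K}\Big\}&\text{if }M_2\ge M_1,\\[2ex]\max\Big\{R_1-M_1-\dfrac{\beta}{1-\beta}(M_1-M_2),\ 0\Big\}&\text{if }M_2<M_1.\end{cases}$$

**Proof:** By Proposition 1, the requirement is that $E_K(M_1)\ge R_1-M_1$ and $E_K(M_2)<R_2-M_2$. If $M_2\ge M_1$, necessity follows from (12) with $d=0$. Sufficiency follows from the converse part of Theorem 1, with $E$ slightly above $R_1-M_1$.

Now let $\Delta=M_1-M_2>0$. As the repair cost rises from $M_2$ to $M_1$, the point $x_K$ rises by at most $\Delta/(1-\beta)$ and $x_0$ rises by at least $\Delta$. So $E_K$ rises by at most $\beta\Delta/(1-\beta)$. Since $E_K\ge0$, necessity follows.

For sufficiency, choose $E$ strictly between the two sides of the inequality. Apply Lemma 2 with $d=0$ to

$$H_0(z)=M_2+E+(1-\beta)z+\beta z^+,\qquad H_j(z)=M_2+(1-\beta)z+\beta\Big(z-\frac{\Delta}{1-\beta}\Big)^+\quad(j\ge1).$$

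Here $x_1=x_K$, and the premium is $E$ at $M_2$ and $E+\beta\Delta/(1-\beta)$ at $M_1$. $\square$

Next we find the exact margin that prevents an increase in $M$ alone from adding repairs. By (1), $A_K\le2$ if and only if $K\le m$. Hence (12) shows that

$$B_K(M):=M+E_K(M)\ \text{ is nondecreasing whenever }K\le m.\tag{15}$$

**Corollary 2:** *Fix $\beta$, $N$, $d\ge0$ and $0<M\le R$. The inequality $n^*(M',R)\le n^*(M,R)$ holds for every system with margin $d$ and every $M'\in[M,R]$ if and only if $N\le m$ or $R-M\le(m+2)d$.*

**Proof:** Suppose the condition holds. We may assume that $K=n^*(M,R)+1\le N$, so that $E_K(M)\ge R-M$. If $K\le m$, then (15) gives $B_K(M')\ge R$. If $K>m$, then $R-M\le(K+1)d$, and (12) gives

$$E_K(M')\ge\min\{E_K(M),(K+1)d\}\ge R-M\ge R-M'.$$

In either case, $n^*(M',R)<K$.

If the condition fails, take $K=m+1$, so that $A_K>2$. Let $\Delta=[R-M-(K+1)d]/A_K$, which lies in $(0,R-M)$, and choose $E$ with

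$$R-M<E<R-M+(A_K-2)\Delta.$$

Theorem 1 supplies a system with margin $d$ for which $E_K(M)>R-M$ and $E_K(M+\Delta)<R-M-\Delta$. $\square$

Thus condition (8) of [5], with its right-hand side divided by four, always prevents a rise in $n^*$. For $\beta>(\sqrt5-1)/2$ and $N\ge3$, no larger divisor does.

Without such a condition, the counts from $m$ upward can follow any pattern.

**Theorem 2:** *Let $\beta>1/2$ and $N>m$. Fix $0<M_1<\dots<M_k$, integers $n_1,\dots,n_k\in\{m,\dots,N\}$ and $\varepsilon>0$. For every sufficiently large $R$, there is a system with a positive margin such that*

$$n^*(M_i,R)=n_i\qquad\text{for }i=1,\dots,k.$$

*The system can be chosen so that the mean lives $T(M_i,R)$ are finite and within a factor $1+\varepsilon$ of one another.*

The proof makes the replacement value $\zeta$ a prescribed concave function of $M$, which zigzags across the values at which the later repairs break even.

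**Proof:** We prove the assertion about lives only for $i<k$. This is enough, because an extra repair cost can be appended to the list. Put $J=[M_1,M_k+1]$ and choose numbers

$$\beta+\dots+\beta^m=p_0>r_1>p_1>r_2>\dots>p_{k-1}>r_k=1.\tag{16}$$

*Step 1: two concave functions.* Let $\psi$ be continuous on $\mathbb R$ with $\psi(M_1)=0$. Give it slope $1/(1-\beta)$ to the left of $M_1$, slope $r_i$ on $[M_i,M_{i+1}]$ for $i<k$, and slope $1$ to the right of $M_k$. It is increasing and concave.

Let $\mu_0=-\infty$, $\mu_k=M_k+2$, and $\mu_i\in(M_i,M_{i+1})$ for $1\le i<k$. Let $\phi$ be continuous with slope $p_i$ between $\mu_i$ and $\mu_{i+1}$. By (16), $\phi-\psi$ increases on $[M_i,\mu_i]$ and decreases on $[\mu_i,M_{i+1}]$. As $\mu_i$ varies, its net change over $[M_i,M_{i+1}]$ ranges over an open interval containing $0$.

For every small $\delta>0$, we can therefore choose the $\mu_i$ and the additive constant of $\phi$ so that

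$$\phi(M_i)-\psi(M_i)=(n_i+\tfrac12)\delta\qquad\text{for all }i.\tag{17}$$

We also take $\delta$ small enough that $\phi(M_i)<\psi(M_k)$ for $i<k$.

*Step 2: the stages after $m$.* For $n>m$, put $H_n(z)=\psi^{-1}(z-n\delta)$. These functions meet the requirements of Lemma 2 with $d=\delta$. Moreover,

$$H_n(\phi(M))-M\ \text{ has the sign of }\ \phi(M)-\psi(M)-n\delta.\tag{18}$$

*Step 3: the remaining stages.* We define $H_m,\dots,H_0$ in that order, each with first slope $1-\beta$ and last slope $1$. All kinks of $H_j$ will lie at least $\delta$ to the left of all kinks of $H_{j+1}$. Then $H_j(y)-H_{j+1}(y+\delta)$ is nondecreasing, because at each point either the first function has slope $1$ or the second has slope $1-\beta$. This difference is constant far to the left. The hypotheses of Lemma 2 therefore hold once the additive constant of $H_j$ is large enough.

Write $F_j(z)=z-H_j(z)$, and let $Y_j(M)=Z_j(\phi(M))$ be given by (7) for $M\in J$. The function $Y_j$ depends only on $H_{j+1},\dots,H_N$ and is bounded on $J$.

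Give $H_m$ a single kink, placed as required above and strictly to the left of all values of $Y_m$. To the right of this kink, $F_m$ equals a constant $f$. Take the additive constant of $H_m$ so large that $H_m(\phi(M))>M$ on $J$ and that $\mu_k+f$ lies at least $\delta$ to the left of the kink. Then $Y_{m-1}(M)=M+f$.

Give $F_{m-1}$ the slope

$$\sigma_i=\frac{p_i-(\beta+\dots+\beta^{m-1})}{\beta^{m-1}}$$

between $\mu_i+f$ and $\mu_{i+1}+f$ for $0\le i<k$, and slope $0$ beyond $\mu_k+f$. By (16) and the minimality of $m$, we have $\beta=\sigma_0>\dots>\sigma_{k-1}>0$. So $H_{m-1}$ is convex.

Give each of $H_{m-2},\dots,H_0$ a single kink, placed as required. Finally, choose the additive constants of $H_{m-1},\dots,H_0$ successively. For $1\le j\le m-1$, take the constant of $H_j$ large enough also that, on $J$, we have $Y_{j-1}=M+F_j(Y_j)$ and this point lies strictly to the left of the kink of $H_{j-1}$.

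*Step 4: verification.* For $j\le m-2$, the function $F_j$ has slope $\beta$ at $Y_j(M)$. Hence, on the part of $J$ between $\mu_i$ and $\mu_{i+1}$, the function $F_0(Y_0(M))$ has slope

$$\beta+\dots+\beta^{m-1}+\beta^{m-1}\sigma_i=p_i.$$

It follows that $\phi(M)-F_0(Y_0(M))$ is constant on $J$. Call this constant $R$. By raising the additive constant of $H_0$, we can give it any sufficiently large value.

Thus $G(\phi(M))=R$, so $\zeta=\phi(M)$ on $J$. By (17), (18) and the choice of $H_m$, at $M_i$ we have $H_K(\zeta)>M_i$ for $K\le n_i$ and $H_K(\zeta)<M_i$ for $K>n_i$. Apply Lemma 2 with $d=\delta$, letting the $t_i$ be all the slopes that occur. For small $\eta$, Proposition 1 gives $n^*(M_i,R)=n_i$.

At each $M_i$ with $i<k$, the point $Y_m$ lies strictly to the right of the kink of $H_m$. Every other $Y_j$ lies strictly to the left of the last kink of $H_j$. For $j<m$ this holds by construction, and for $j>m$ it holds because $Y_j\le\phi(M_i)<\psi(M_k)$. Lemma 2(ii) now gives $T(M_i,R)=\mathbb E\tau_m(\Phi)+O(1)$ as $\eta\to0$. The first term is finite, is independent of $i$, and tends to infinity. $\square$

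This yields a complete description of the possible sequences of counts.

**Corollary 3:** *Let $\beta>1/2$ and $N>m$. A sequence $n_1,\dots,n_k$ in $\Theta$ equals $n^*(M_1,R),\dots,n^*(M_k,R)$ for some system and some $0<M_1<\dots<M_k\le R$ if and only if $n_{i+1}\le n_i$ whenever $n_i<m$.*

**Proof:** Necessity follows from (15) with $K=n_i+1$.

A sequence satisfying the condition consists of a block in $\{m,\dots,N\}$ followed by a nonincreasing tail in $\{0,\dots,m-1\}$. We may assume the block is nonempty by prefixing $m$. Realize it by Theorem 2, and let $\bar M$ be its last repair cost.

By Proposition 1, $B_0<B_1<\dots<B_m$ and $B_m(\bar M)<R=B_0(R)$. Let $\nu_j$ be the least $M\ge\bar M$ with $B_j(M)\ge R$. Continuity gives $\bar M<\nu_m<\dots<\nu_0=R$. By (15), $n^*=j$ on $[\nu_{j+1},\nu_j)$ for $j<m$. Repair costs chosen from these intervals realize the tail. $\square$

Costlier repairs can also become more frequent in calendar time.

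**Corollary 4:** *Let $\beta>(\sqrt5-1)/2$, $N\ge3$ and $0<M<M'$. For every system and every $R\ge M'$ for which both mean lives are finite,*

$$\Lambda(M',R)\le\frac N2\,\Lambda(M,R).$$

*No smaller factor is valid, however close $M'$ is to $M$.*

**Proof:** Here $m=2$. Let $n,n'$ be the two counts, and let $T_j,T_j'$ be the mean lengths of stage $j$. Proposition 1(i) and Lemma 1(ii) give $T_j'\ge T_j$. If $n'\ge n$, then $T'\ge T$, and by (15) either $n'=n$ or $n\ge2$. The bound follows.

If $n'<n$, then $Z'(n')=\zeta'\ge Z(j)$ for every $j$. Lemma 1(ii) gives $T_j\le T'_{n'}$ for $j\ge n'$. Hence $T\le(n-n'+1)T'$, and

$$\frac{\Lambda(M',R)}{\Lambda(M,R)}\le\frac{n'(n-n'+1)}{n}\le\frac{(n+1)^2}{4n}\le\frac{(N+1)^2}{4N}\le\frac N2.$$

Sharpness follows from Theorem 2 with counts $2$ and $N$ and $\varepsilon\to0$. $\square$

The number of states used in Theorem 2 grows with $k$. Our last result shows that this is unavoidable.

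**Theorem 3:** *Consider a system with $S$ operational states, and let $1\le K\le N$. If $0<M_1<M_1'<\dots<M_k<M_k'\le R$ and*

$$n^*(M_i,R)<K\le n^*(M_i',R)\qquad\text{for all }i,$$

*then $k\le S-1$. For all $S\ge2$ and $N\ge3$, and all $\beta$ sufficiently close to $1$, a single system attains $k=S-1$ for every $K\in\{3,\dots,N\}$.*

**Proof:** Since $h_K(x_K)=M>0$, the set $W_K(x_K)$ contains $0$. By Lemma 1(ii), the sets

$$U_s=\{M>0:W_K(x_K)=\{0,\dots,s\}\},\qquad s\in\Phi,$$

are intervals, possibly empty, that partition $(0,\infty)$. On each of them, $x_K$ is affine in $M$ by (6). Every $x_j$ is then concave, because the $F_j$ are concave and nondecreasing. So $B_K$ is convex on each $U_s$.

We claim that $B_K$ is nondecreasing on $U_0$. For two costs in $U_0$, use the notation $\Delta,\Delta_j$ from the proof of Theorem 1. Then $\Delta=t\Delta_K$, where $t=1-\mathbb E\beta^{\tau_K(\{0\})}$. Since $x_K=M+F_K(x_K)$ and $F_j\le F_{j+1}$, backward induction gives $x_j\le x_{j+1}$. Hence

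$$h_j(x_{j+1})=M+x_{j+1}-x_j>0,$$

so $0\in W_j(x_{j+1})$. By Lemma 1, $h_j$ has a subgradient of at least $t$ at $x_{j+1}$. Therefore $\Delta_j\le t\Delta_K+(1-t)\Delta_{j+1}$, and induction gives $\Delta_0\le\Delta_K$. This proves the claim.

Let $\nu_i$ be the last point of $[M_i,M_i']$ at which $B_K\ge R$. Then $B_K(\nu_i)=R$, and $B_K<R$ just to the right of $\nu_i$. Assign to $i$ the interval $U_s$ that contains the points just to the right of $\nu_i$. By the claim and continuity, $s\ne0$. If $i<i'$ received the same interval, it would contain points on both sides of $\nu_{i'}$ at which $B_K<R$, contradicting convexity. Thus $k\le S-1$.

For attainment, use the construction in the proof of Theorem 2 with $m=2$, $k=S-1$, $M_i=i$ and $n_i=2$, without an appended cost. Put

$$\sigma_i=\beta\,3^{-i}\ \ (0\le i<k),\qquad\sigma_k=0,\qquad p_i=\beta(1+\sigma_i),\qquad r_i=\frac1{1-\sigma_i}.$$

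Clearly $r_i>p_i$. Since $(1+\sigma)(1-\sigma/3)>1$ for $0<\sigma\le1$, we also have $p_{i-1}>r_i$ for $1\le i\le k$ when $\beta$ is close to $1$. So (16) holds. All slopes of the $H_n$ are among the $S$ numbers $1-\sigma_0,\dots,1-\sigma_k$, and Lemma 2 therefore uses $S$ operational states.

Because all the $n_i$ are equal, the function $\phi-\psi-5\delta/2$ does not depend on $\delta$. It vanishes at $M_i$ and is positive at any fixed $M_i'\in J\cap(M_i,\mu_i)$. For small $\delta$, we thus have $\phi-\psi>N\delta$ at every $M_i'$. By (18), for small $\eta$ the count is $2$ at each $M_i$ and $N$ at each $M_i'$. $\square$

## 5 Numerical Illustrations

The following example shows that neither many states nor extreme data are needed for a reversal.

**Example 1:** Let $S=2$, $N=9$, $\beta=0.9$, $I=0$, $\rho=1000$, $c(0)=0$, $c(1)=100$ and $R=360$. In state $1$, the system fails with probability $1/9$ and otherwise stays there. From state $0$, it moves to state $1$ with certainty if $n\le2$. If $n\ge3$, it fails with probability $1/9$ and otherwise moves to state $1$. Assumptions 1–3 hold, and (5) gives

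$$h_n(z)=\begin{cases}0.1z+0.45(z-2000)^+&\text{for }n\le2,\\0.1z-100+0.4(z-2000)^+&\text{for }n\ge3.\end{cases}$$

Hence $E_1=E_2=0$ and $E_3=\dots=E_9$. Table 1 evaluates (8) exactly for $K=3$. By Proposition 1, for $M<360$ the count is $9$ if $B_3(M)<360$ and $2$ otherwise.

| $M$ | $x_3$ | $x_2$ | $x_1$ | $x_0$ | $B_3(M)$ | $n^*(M,360)$ |
|---|---|---|---|---|---|---|
| 80 | 1800 | 1700 | 1610 | 1529 | 351 | 9 |
| 100 | 2000 | 1900 | 1810 | 1729 | 371 | 2 |
| 150 | 2100 | 1995 | 1945.5 | 1900.95 | 349.05 | 9 |
| 200 | 2200 | 2090 | 2040.5 | 2018.225 | 381.775 | 2 |

Table 1: Break-even replacement costs and optimal repair counts for Example 1.

Raising the repair cost from 100 to 150 raises the optimal number of repairs from two to nine. At the lower cost, it is optimal to intervene after every period, so the benefits of a new system arrive quickly. At the higher cost, the later stages are run to failure, and repairing a worn system becomes preferable to replacing it. By Theorem 3, this system admits no second reversal of this kind.

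## References

[1] G. Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1(1):15–21, 1974.

[2] C. Derman. On optimal replacement rules when changes of state are Markovian. In R. Bellman, editor, *Mathematical Optimization Techniques*, pages 201–210. University of California Press, 1963.

[3] Z. G. Icten, S. M. Shechter, L. M. Maillart, and M. Nagarajan. Optimal management of a limited number of replacements under Markovian deterioration. *IIE Transactions*, 45(2):206–214, 2013.

[4] P. Kolesar. Minimum cost replacement under Markovian deterioration. *Management Science*, 12(9):694–706, 1966.

[5] M. Kurt and J. P. Kharoufeh. Optimally maintaining a Markovian deteriorating system with limited imperfect repairs. *European Journal of Operational Research*, 205:368–380, 2010.

[6] Y. Lam. *The Geometric Process and Its Applications*. World Scientific, 2007.

[7] B. Light. Stochastic comparative statics in Markov decision processes. *Mathematics of Operations Research*, 46(2):797–810, 2021. arXiv:1904.05481.

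[8] D. Lugtigheid, X. Jiang, and A. K. S. Jardine. A finite horizon model for repairable systems with repair restrictions. *Journal of the Operational Research Society*, 59(10):1321–1331, 2008.

[9] M. L. Puterman. *Markov Decision Processes*. John Wiley and Sons, New York, 1994.

[10] P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, 42(2):143–149, 1980.

[11] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.
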